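\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\scru}{\mathscr{U}}
\newcommand{\calu}{\mathcal{U}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\title{Risk-Averse Piecewise Linear Approximation of Multi-Attribute Utility Functions: Complete Positivity and the Number of Pieces}
\author{Claude}
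\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we study a decision maker (DM) who is risk-averse in each of $m$ attributes and also multivariate risk-averse, and we ask whether the DM's utility function can be approximated by continuous piecewise linear functions with the same two attitudes. The question arises in utility preference robust optimization (UPRO), where the existing piecewise linear approximation (PLA) enforces the first attitude only along the lines of a grid. We show that such approximations exist if and only if the negative Hessian of the utility function is completely positive. For $m\le4$ this amounts to concavity, and for $m\ge5$ it is strictly stronger. We then count the pieces needed for precision $\eps$ when the Hessian is bounded. Either attitude alone can be kept with $O(\eps^{-m/2})$ pieces, and so can both when $m=2$. For every $m\ge4$, keeping both takes $\Theta(\eps^{-3m/2})$ pieces in the worst case, the cube of the usual number, and a single infinitely differentiable function can take $\Theta(\eps^{-m})$. The lower bounds hold for all partitions of the domain. Finally, we identify the limit of the UPRO model under risk-averse PLA, give an error bound, and show that the limit may select a different decision from the original model.
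\end{abstract}

\section{Introduction}

A utility preference robust optimization (UPRO) model evaluates a decision by the least favourable utility function that agrees with what is known about the decision maker (DM). Armbruster and Delage \cite{AD15} develop the model for a single attribute. Guo, Xu and Zhang \cite{GXZ} solve it by piecewise linear approximation (PLA), and Hu et al.\ \cite{HZXZ} use PLA for additive multi-attribute utility functions. In these settings PLA costs nothing in terms of risk attitude, because the linear interpolant of a concave function of one variable is concave.

Wu, Zhang, Wang and Xu \cite{WZWX} extend PLA to non-additive utility functions. Their DM is multivariate risk-averse in the sense of Richard \cite{Ric75}, and their error bounds concern this attitude. For their linear program they also assume concavity in each attribute \cite[Assumption 3.2]{WZWX}. The program imposes that assumption along the grid lines, and the worst-case function it returns need not satisfy it elsewhere. It is natural to try to remove this defect by a better choice of partition. We therefore ask: \emph{which utility functions can be approximated by piecewise linear functions having both risk attitudes everywhere, and with how many pieces?}

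Up to sign, functions with both attitudes are called directionally convex \cite{SS90} or ultramodular \cite{MM05}. For ordinary convexity our question has a classical answer: by Dudley \cite{Dud74} and Bronshtein and Ivanov \cite{BI75}, a Lipschitz convex function on an $m$-dimensional cube can be approximated within $\eps$ by a convex function with $O(\eps^{-m/2})$ pieces. Chon\'e and Le Meur \cite{CL01} show that density fails on regular meshes, but that obstruction disappears when the mesh is free; see also \cite{MO14}. Closest to our setting, Bakaev et al.\ \cite{BBHRY} observe that the support function of a polytope has an order-preserving subgradient exactly when the edges have non-negative directions. This is essentially the easy half of our characterization. Functions with completely positive Hessians appear in Arlotto and Scarsini \cite{AS09} as generators of a stochastic order. We know of no earlier density theorem, and no earlier order for the number of pieces, for PLA that preserves directional convexity. Our contributions are the following.

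First, we prove that a utility function is a uniform limit of piecewise linear functions with both attitudes if and only if its negative Hessian is completely positive (Theorem~\ref{thm:closure}). Polynomially many pieces in $1/\eps$ then suffice. Among utility functions with both attitudes, the condition is equivalent to concavity exactly when $m\le4$.

Second, we find the number of pieces, which is our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}). For $m\ge4$ there are three regimes, and each order below is sharp.
\begin{center}
\begin{tabular}{lc}
\hline
Negative Hessian & Pieces in the worst case\\
\hline
continuous, in the interior of the completely positive cone & $\eps^{-m/2}$\\
Lipschitz continuous, in a finitely generated subcone & $\eps^{-m}$\\
bounded and completely positive on a larger box & $\eps^{-3m/2}$\\
\hline
\end{tabular}
\end{center}
Thus the Dudley--Bronshtein--Ivanov rate fails for directional convexity, even for an infinitely differentiable function that is approximable. With two attributes the classical order holds in all three rows.

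Finally, we determine the limit of the UPRO model when its ambiguity set is restricted to piecewise linear members, and we bound the error (Theorem~\ref{thm:upro}).

Section~\ref{sec:model} sets up the model. Section~\ref{sec:construction} constructs the approximations and characterizes their limits. Section~\ref{sec:pieces} counts pieces, Section~\ref{sec:error} returns to UPRO, and Section~\ref{sec:conclusion} concludes. The longer proofs are in Appendix~\ref{app}.

\section{The multi-attribute UPRO model and risk-averse PLA}\label{sec:model}

Let $m\ge2$ and $T:=[0,1]^m$. We write $|\cdot|$ for the Euclidean norm of a vector and the volume of a set, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_\infty$ for the maximum norm. The vector of ones is $\one$. The letters $C,c$ denote positive constants which may change from line to line and depend only on $m$, unless a subscript indicates more.

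A continuous function $u$ on a box is \emph{conservative}, or multivariate risk-averse, if $u(x)+u(y)\ge u(x\wedge y)+u(x\vee y)$ for all $x,y$. We call $u$ \emph{risk-averse} if it is conservative and concave in each attribute separately. This is equivalent \cite{SS90,MM05} to
\begin{equation}\label{eq:dcv}
u(x+a)+u(x+b)\ge u(x)+u(x+a+b)\qquad\text{for all }a,b\in\R^m_+
\end{equation}
whenever the four points lie in the box. By mollification, it is also equivalent to $\partial_{ij}u\le0$ in the sense of distributions for all $i,j$, including $i=j$. In particular it is a local property. A function $f$ is \emph{directionally convex} if $-f$ is risk-averse.

A continuous function $g$ on a box is \emph{piecewise linear with at most $N$ pieces} if there are $N$ affine functions such that, at each point, $g$ equals one of them. The hyperplanes on which two of these functions agree cut the box into polytopes, and $g$ is affine on each polytope. No mesh is prescribed, so a lower bound on $N$ applies to the number of simplices in any triangulation on which $g$ is linear.

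\begin{definition}
Fix $L>1/m$. Let $\scru$ be the set of risk-averse Lipschitz functions on $T$ with $u(0)=0$, $u(\one)=1$ and $0\le\partial_iu\le L$ almost everywhere for every $i$. Let $\scru_N$ consist of its piecewise linear members with at most $N$ pieces. Given finite signed measures $\psi_l$ on $T$ and numbers $c_l$, the ambiguity set is
\[
\calu:=\Big\{u\in\scru:\int_Tu\,d\psi_l\le c_l,\ l=1,\dots,M\Big\}.
\]
\end{definition}

For a decision $z\in Z$ with random reward $R(z,\xi)\in T$, the UPRO model and its risk-averse PLA are
\begin{equation}\label{eq:upro}
\vartheta:=\sup_{z\in Z}\inf_{u\in\calu}\mathbb E[u(R(z,\xi))],\qquad
\vartheta_N:=\sup_{z\in Z}\inf_{u\in\calu\cap\scru_N}\mathbb E[u(R(z,\xi))].
\end{equation}

A symmetric matrix is \emph{completely positive} if it is a finite sum $\sum_ka_k\nu_k\nu_k^\top$ with $a_k\ge0$ and unit vectors $\nu_k\in\R^m_+$. These matrices form a closed convex cone $\CP$, see \cite{BS03}. By Carath\'eodory's theorem $m(m+1)/2$ terms suffice, and $\sum_ka_k$ is the trace.

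\begin{definition}
A continuous function $u$ on $T$ is \emph{CP-concave} if $-\int u\,\nabla^2\varphi\,dx\in\CP$ for every non-negative $\varphi\in C_c^\infty(\inte T)$.
\end{definition}

For $u\in C^2$ this means $-\nabla^2u(x)\in\CP$ for all $x$. A CP-concave function is both concave and risk-averse.

\begin{proposition}\label{prop:nec}
A risk-averse piecewise linear function is CP-concave, and so is every uniform limit of such functions.
\end{proposition}

\begin{proof}
Let $u$ be piecewise linear. By continuity, the jump of $\nabla u$ across an interior facet $\Sigma$ is parallel to the unit normal $\nu_\Sigma$. Hence, in $\inte T$,
\begin{equation}\label{eq:jump}
-\nabla^2u=\sum_\Sigma\gamma_\Sigma\,\nu_\Sigma\nu_\Sigma^\top\,\mathcal H^{m-1}|_\Sigma
\end{equation}
with real numbers $\gamma_\Sigma$ and mutually singular surface measures. If $u$ is risk-averse, every matrix $\gamma_\Sigma\nu_\Sigma\nu_\Sigma^\top$ has non-negative entries. Thus either $\gamma_\Sigma=0$, or $\gamma_\Sigma>0$ and $\nu_\Sigma\in\pm\R^m_+$. So $u$ is CP-concave. The property passes to limits because $\CP$ is closed.
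\end{proof}

For example, a risk-averse Type-1 function of \cite{WZWX} cannot bend along the main diagonal of a cell, so it is additive.

\section{Construction of risk-averse piecewise linear approximations}\label{sec:construction}

We now turn to the converse of Proposition~\ref{prop:nec}, and work with $f=-u$. A quadratic function $\sum_ka_k(\nu_k^\top x)^2$ can be approximated term by term. When the coefficients vary with $x$, this gives only local approximations, and their maximum generally bends across facets with inadmissible normals. The next lemma provides a way of joining them. Its proof is a variant of the argument of Topkis \cite{Top78} on parametric optimization over a lattice.

\begin{lemma}\label{lem:glue}
Let $D$ be a box, $W$ a finite sublattice of $\R^m$, and $\Psi:D\times W\to\R$. Assume: (a) each $\Psi(\cdot,w)$ is directionally convex; (b) $\Psi(\cdot,w')-\Psi(\cdot,w)$ is componentwise non-decreasing whenever $w\le w'$; (c) each $\Psi(x,\cdot)$ is supermodular. Then $g:=\max_{w\in W}\Psi(\cdot,w)$ is directionally convex.
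\end{lemma}

\begin{proof}
Let $a,b\ge0$ and $\bar x:=x+a+b$. Let $w,w'$ be maximizers at $x+a$ and $x+b$, and put $\underline w:=w\wedge w'$. By (b),
\begin{align*}
g(x+a)+g(x+b)\le{}&\big[\Psi(x+a,\underline w)+\Psi(x+b,\underline w)-\Psi(\bar x,\underline w)\big]\\
&+\big[\Psi(\bar x,w)+\Psi(\bar x,w')-\Psi(\bar x,\underline w)\big].
\end{align*}
The first bracket is at most $\Psi(x,\underline w)\le g(x)$ by (a). The second is at most $\Psi(\bar x,w\vee w')\le g(\bar x)$ by (c).
\end{proof}

Conditions (b) and (c) can be enforced at the price of adding a small fixed quadratic function to $f$. This leads to the following construction, in which treating a matrix field through its rank-one terms is an idea borrowed from Nash \cite{Nas54}.

\begin{proposition}\label{prop:build}
There is a symmetric matrix $Q$, depending only on $m$, with the following property. Let $f\in C^2(T)$, $h\in(0,1]$ and $\delta>0$. Let $H(x)=\sum_ka_k(x)\nu_k\nu_k^\top$ be a finite sum with $a_k\ge0$ and unit vectors $\nu_k\in\R^m_+$. Assume that, for $x,y\in T$:
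\begin{itemize}
\item[(a)] $\|\nabla^2f(x)-H(x)\|\le\delta$;
\item[(b)] $\sum_k|a_k(x)-a_k(y)|\le\delta$ whenever $|x-y|\le h$;
\item[(c)] $\sum_ka_k(x)\le\Lambda$, and at most $K$ of the numbers $a_k(x)$ are nonzero.
\end{itemize}
Then there is a directionally convex piecewise linear $g$ on $T$, with at most $C(K+1)^mh^{-m}$ pieces, such that
\begin{equation}\label{eq:build}
\Big|g(x)-f(x)-\frac\delta2x^\top Qx\Big|\le C(\Lambda+\delta)h^2,\qquad
|\nabla g(x)-\nabla f(x)-\delta Qx|\le C(\Lambda+\delta)h
\end{equation}
for almost every $x\in T$.
\end{proposition}

Appendix~\ref{app:build} contains the proof. Applying the proposition to a mollification of $f$ answers the first half of our question; the details are in Appendix~\ref{app:closure}.

\begin{theorem}[Limits of risk-averse PLA]\label{thm:closure}
For $u\in\scru$, the following assertions are equivalent.
\begin{itemize}
\item[(i)] $u$ is a uniform limit of risk-averse piecewise linear functions.
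\item[(ii)] $u$ is CP-concave.
\item[(iii)] For every $N\ge1$ there is $u_N\in\scru_N$ with $\|u-u_N\|_\infty\le C_LN^{-1/(4m)}$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:five}
The uniform closure of $\bigcup_N\scru_N$ is the set of concave members of $\scru$ when $m\le4$. It is a proper subset of that set when $m\ge5$.
\end{corollary}

\begin{proof}
For $m\le4$, every positive semidefinite matrix with non-negative entries is completely positive \cite{MM62}. For $m=5$, let $X$ be the circulant matrix with first row $(1,\frac35,0,0,\frac35)$. Its eigenvalues $1+\frac65\cos(2\pi k/5)$ are positive. The Horn matrix, which is circulant with first row $(1,-1,1,1,-1)$, has non-negative inner product with every member of $\CP$ \cite{BS03}, while its inner product with $X$ is $-1$. Hence $X\notin\CP$. For small $\alpha>0$, with $\beta$ fixed by normalization, $\beta\one^\top x-\alpha x^\top Xx$ is a concave member of $\scru$ which is not CP-concave. For $m>5$, pad $X$ with zeros.
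\end{proof}

\section{The number of pieces -- from two attributes to many}\label{sec:pieces}

Let $N(u,\eps)$ be the least number of pieces of a risk-averse piecewise linear function $\hat u$ with $|u-\hat u|\le\eps$ on $T$. We do not require monotonicity or normalization here; Remark~\ref{rem:norm} restores them. Our main class is
\[
\mathscr B:=\big\{u\in C^{1,1}([-1,2]^m):\ -\nabla^2u\in\CP\text{ and }-\Delta u\le1\text{ almost everywhere}\big\}.
\]
The larger box leaves room for smoothing near the boundary of $T$. For $m\le4$, $\mathscr B$ consists of the concave risk-averse functions with $-\Delta u\le1$.

For $u\in\mathscr B$, either attitude alone can be preserved with $O(\eps^{-m/2})$ pieces. Take a uniform grid of mesh $h\asymp\sqrt\eps$. The minimum of the tangent planes at the gridpoints is concave. The cellwise Lov\'asz extension \cite{Lov83}, $x\mapsto\int_0^1u(h\lfloor x/h+\theta\one\rfloor)\,d\theta$, is conservative because each integrand is. Both have error $O(h^2)$.

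The usual volume argument gives a lower bound of the same order. Suppose $-\nabla^2u\succeq\lambda I$ on $T$ with $\lambda>0$. An approximant $\hat u$ is concave by Proposition~\ref{prop:nec}, so each of its pieces occupies a convex set. That set has diameter at most $4\sqrt{\eps/\lambda}$, and therefore
\begin{equation}\label{eq:classical}
N(u,\eps)\ge c(\lambda/\eps)^{m/2}.
\end{equation}

\subsection{Bi-attribute case}

With two attributes one may keep the gridpoints of \cite{WZWX} and change only the edges.

\begin{proposition}\label{prop:two}
Let $m=2$ and let $u$ be concave and risk-averse. Take an $N_1\times N_2$ product grid containing the corners of $T$, and let $\hat u$ be the least concave function that majorizes $u$ at the gridpoints. Then $\hat u$ is risk-averse and has at most $2N_1N_2$ pieces. Consequently $\sup_{u\in\mathscr B}N(u,\eps)=\Theta(\eps^{-1})$.
\end{proposition}

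\begin{proof}
The pieces of $\hat u$ are polygons with vertices in the grid, so Euler's formula gives the count. Since $u$ is concave, $\hat u\le u$, with equality at the gridpoints. Let $[p,q]$ be an edge between two pieces, and let $\pi$ be the average of their affine functions. Then $\pi\ge\hat u$, with equality exactly on $[p,q]$. If the edge had finite positive slope, the other two corners $p',q'$ of the rectangle with diagonal $[p,q]$ would be gridpoints with
\[
u(p')+u(q')<\pi(p')+\pi(q')=\pi(p)+\pi(q)=u(p)+u(q),
\]
contrary to the conservative property. So all edge normals lie in $\pm\R^2_+$, and $\hat u$ is risk-averse by \eqref{eq:jump}. Moreover, $\hat u$ lies between $u$ and the linear interpolant on either diagonal triangulation. For $u\in\mathscr B$ and mesh $h$, the error is thus $O(h^2)$. The lower bound is \eqref{eq:classical}.
\end{proof}

\subsection{Multi-attribute case: upper bounds}

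In Proposition~\ref{prop:build}, the coefficients $a_k$ may change by $\delta$ over a distance $h$. If the Hessian of $f$ lies in the interior of $\CP$, we can subtract $\frac\delta2x^\top Qx$ in advance and keep $\delta$ fixed. Otherwise we take $\delta\asymp\eps$. This leads to $h\asymp\eps$ for Lipschitz coefficients, and to $h\asymp\eps^{3/2}$ for a bounded Hessian smoothed at scale $\sqrt\eps$.

\begin{theorem}[Upper bounds]\label{thm:upper}
The following assertions hold for $0<\eps\le1$.
\begin{itemize}
\item[(i)] If $u\in C^2(T)$ and $-\nabla^2u(x)\in\inte\CP$ for all $x\in T$, then $N(u,\eps)\le C_u\eps^{-m/2}$.
\item[(ii)] If $-\nabla^2u$ is Lipschitz continuous on $T$ and takes its values in a finitely generated subcone of $\CP$, then $N(u,\eps)\le C_u\eps^{-m}$.
\item[(iii)] If $u\in\mathscr B$, then $N(u,\eps)\le C\eps^{-3m/2}$.
\end{itemize}
\end{theorem}

We prove this in Appendix~\ref{app:upper}. Part (i) is sharp by \eqref{eq:classical}. We show next that the other two parts are sharp as well.

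\subsection{Multi-attribute case: lower bounds}

Let $m\ge4$. Arrange the attributes on a cycle, with indices modulo $m$, and call $i,j$ \emph{distant} if $j\notin\{i-1,i,i+1\}$. Let $H_0$ be the matrix whose $i$th row has entries $(1,3,1)$ in positions $i-1,i,i+1$ and zeros elsewhere. Note that $H_0\succeq I$.

\begin{proposition}\label{prop:hard}
There exist $F\in C^\infty(\R^m)$ and a closed cube $V\subset\inte T$ such that:
\begin{itemize}
\item[(i)] $\nabla^2F$ is $\Z^m$-periodic and takes its values in a finitely generated subcone of $\CP$;
\item[(ii)] $F$ has the form $\sum_jF_j(x_{j-1},x_j)$, so that $\partial_{ij}F\equiv0$ for distant $i,j$;
\item[(iii)] $\nabla^2F=H_0$ on $V$;
\item[(iv)] each index $i$ has two associated pairs $(\tau,v)$ of vectors. In each pair, $\tau$ is a positive multiple of a coordinate vector $e_j$ with $j$ distant from $i$, $V+\tau\subset\inte T$, and $\nabla^2F\,v=0$ on $V+\tau$. The two triples $(v_{i-1},v_i,v_{i+1})$ span the plane $(1,3,1)^\perp$.
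\end{itemize}
\end{proposition}

The function is constructed in Appendix~\ref{app:hard}. Informally, it is hard to approximate for the following reason. By (ii), the derivative $\partial_ig$ of an approximant can hardly depend on a distant attribute. By (iv), two settings of the distant attributes impose two different restrictions on the directions in which this step function jumps. Unless the steps are very small, both restrictions must hold on $V$. For all $i$ together, they force the Hessian of $g$ to be a multiple of $H_0$, whereas the matrices in \eqref{eq:jump} have rank one. The next lemma, proved in Appendix~\ref{app:cell}, makes this quantitative. Let $U$ be the open cube concentric with $V$ and of half its side length.

\begin{lemma}\label{lem:cell}
There are $\eps_0,\eta_0>0$, depending only on $m$, such that the following holds for $0<\eta\le\eta_0$. Let $g$ be directionally convex and piecewise linear on $T$. Assume: (a) $|g-F|\le\eps_0$ on $T$; (b) for all distant $i,j$, the non-negative measure $\partial_{ij}g$ has mass at most $\eta$ in $\inte T$. Then there are at least $c\eta^{-m}$ affine functions, each of which agrees with $g$ on a non-empty open subset of $U$.
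\end{lemma}

The lemma needs only a \emph{fixed} precision $\eps_0$, and the masses in (b) can be controlled globally. We can therefore apply it to many periods of $F$ at once. Put $\gamma:=1/\max\Delta F$ and
\[
u^{(n)}(x):=-\gamma n^{-2}F(nx),\qquad n=1,2,\dots.
\]
All these functions belong to $\mathscr B$.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $m\ge4$. Then $N(u^{(n)},\eps)\ge c\,n^m\eps^{-m}$ whenever $0<n^2\eps\le c$. Consequently, as $\eps\to0$,
\[
N(u^{(1)},\eps)=\Theta(\eps^{-m})\qquad\text{and}\qquad\sup_{u\in\mathscr B}N(u,\eps)=\Theta(\eps^{-3m/2}).
\]
\end{theorem}

\begin{proof}
Let $\hat u$ be risk-averse, piecewise linear and within $\eps$ of $u^{(n)}$ on $T$. Define $g(x):=-\gamma^{-1}n^2\hat u(x/n)$ on $[0,n]^m$. Then $|g-F|\le\eps':=n^2\eps/\gamma$, and $g$ is convex by Proposition~\ref{prop:nec}.

Let $i,j$ be distant. The mass of $\partial_{ij}g$ in $(0,n)^m$ is the integral, over the other $m-2$ variables, of the alternating sum of $g$ at the four points with $x_i,x_j\in\{0,n\}$. The same sum vanishes for $F$. Hence the mass is at most $4\eps'n^{m-2}=4\eps n^m/\gamma$. By Markov's inequality, at least $n^m/2$ of the unit cubes $k+T$, $k\in\{0,\dots,n-1\}^m$, satisfy condition (b) of Lemma~\ref{lem:cell} with $\eta:=8m^2\eps/\gamma$. Since $F(k+\cdot)-F$ is affine, the lemma applies to each of them when $n^2\eps$ is small. It gives at least $c\eps^{-m}$ affine functions that agree with $g$ on open subsets of $k+U$.

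No affine function $\pi$ is counted for two cubes. Indeed, $\pi$ supports $g$, so $\{g=\pi\}$ is convex. If this set met both $k+U$ and $k'+U$ with $k\ne k'$, it would contain a segment of length $c$ in $k+V$. On that segment $g$ is affine and $F$ has second derivative at least $1$, which is impossible for small $\eps'$. This proves the first assertion.

Now take $n=1$ and $n=\lfloor\sqrt{c/\eps}\rfloor$, and use Theorem~\ref{thm:upper}(ii) and (iii) for the upper bounds.
\end{proof}

The lemma also shows that Theorem~\ref{thm:closure} fails if one asks the PLA to retain an additive decomposition.

\begin{corollary}
Let $m\ge4$. The CP-concave function $u^{(1)}$ has the form $\sum_ju_j(x_{j-1},x_j)$, but every risk-averse piecewise linear function of this form is at uniform distance more than $\gamma\eps_0$ from it on $T$.
\end{corollary}

\begin{proof}
Otherwise Lemma~\ref{lem:cell} would apply with arbitrarily small $\eta$ and give infinitely many pieces.
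\end{proof}

A related phenomenon, that a convex sum of functions of few variables need not be a sum of convex functions of those variables, goes back to Griewank and Toint \cite{GT84}.

\begin{remark}\label{rem:norm}
(i) Adding an affine function does not change $N(u,\eps)$. After multiplication by a small constant $c_L$ and addition of an affine function, every $u^{(n)}$ belongs to $\scru$ and satisfies $0<\partial_iu<L$ on $T$. So the lower bounds hold for normalized increasing utility functions.

(ii) The gradients of the approximants constructed for Theorem~\ref{thm:upper} converge to $\nabla u$ in $L^\infty(T)$. If $u\in\scru$ and $0<\partial_iu<L$ on $T$, then for small $\eps$ the affine correction \eqref{eq:normalize} puts them in $\scru$ and at most doubles the error.
\end{remark}

\section{Error bound for the approximate UPRO model}\label{sec:error}

Let $\calu^{\rm CP}$ be the set of CP-concave members of $\calu$, and let $\vartheta^{\rm CP}$ be the first optimal value in \eqref{eq:upro} with $\calu^{\rm CP}$ in place of $\calu$. For $m\le4$, this is the original model with concavity as an additional assumption.

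\begin{theorem}[Error bound on the optimal value]\label{thm:upro}
Assume Slater's condition: there are $u^0\in\calu^{\rm CP}$ and $\alpha>0$ with $\int u^0d\psi_l\le c_l-\alpha$ for all $l$. Let $\beta:=\max_l|\psi_l|(T)$. Then, for all sufficiently large $N$,
\[
\vartheta\le\vartheta^{\rm CP}\le\vartheta_N\le\vartheta^{\rm CP}+C_L\Big(1+\frac\beta\alpha\Big)N^{-1/(4m)}.
\]
\end{theorem}

\begin{proof}
The first two inequalities follow from $\calu\cap\scru_N\subset\calu^{\rm CP}\subset\calu$. Let $\eps:=C_LN^{-1/(4m)}$ be as in Theorem~\ref{thm:closure}, with $N$ so large that $\theta:=\beta\eps/\alpha\le1$. For $u\in\calu^{\rm CP}$, the function $(1-\theta)u+\theta u^0$ is CP-concave and satisfies each constraint with slack at least $\beta\eps$. Some $u_N\in\scru_N$ lies within $\eps$ of it. Then $u_N\in\calu$ and $\|u_N-u\|_\infty\le\eps+\theta$, which gives the last inequality.
\end{proof}

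\begin{example}
Let $m=2$ and $L=1$. Write $\mathcal L_p$ for the lottery which pays $(1,1)$ with probability $p$ and $(0,0)$ otherwise. Suppose the DM prefers each of the sure outcomes $(1,0)$ and $(0,1)$ to $\mathcal L_{0.9}$. Slater's condition holds with $u^0=\min\{x_1+x_2,1\}$. The decision is between $\mathcal L_{0.8}$ and the sure outcome $(\frac12,\frac12)$. The function $0.9(x_1+x_2)-0.8x_1x_2$ belongs to $\calu$ and values the sure outcome at $0.7$, so the original model selects the lottery. Every member of $\calu^{\rm CP}$ is concave and values it at $0.9$ or more. Hence the approximate model selects the sure outcome for every $N\ge2$, and $\vartheta^{\rm CP}-\vartheta\ge0.1$.
\end{example}

\section{Concluding remarks}\label{sec:conclusion}

Requiring a piecewise linear utility function to have both risk attitudes everywhere imposes a further assumption on the DM, namely CP-concavity. From four attributes on, it can cube the size of the approximation even when that assumption is true. These facts support the choice made in \cite{WZWX} of enforcing concavity only along grid lines, provided the resulting worst-case function is not itself read as risk-averse.

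Two exponents remain undetermined. For $m=3$, our results place the worst-case exponent over $\mathscr B$ between $3/2$ and $9/2$. For $m\ge4$ and all CP-concave members of $\scru$, with no bound on the Hessian, they place it between $3m/2$ and $4m$.

\appendix
\section{Proofs}\label{app}

\subsection{Proof of Proposition~\ref{prop:build}}\label{app:build}

\emph{Step 1: local approximations.} For $y\in T$, define
\[
g_y(x):=f(y)+\nabla f(y)^\top(x-y)+\frac12(x-y)^\top H(y)(x-y)-\frac12\sum_ka_k(y)\dist(\nu_k^\top x,h\Z)^2.
\]
Since $t^2-\dist(t,h\Z)^2=\max_{j\in\Z}(2jht-j^2h^2)$, the function $g_y$ is an affine function plus at most $K$ convex piecewise linear functions of the variables $\nu_k^\top x$. It is therefore directionally convex.

Let $A$ have diagonal entries $2m$ and off-diagonal entries $-1$. Put $P:=I+\one\one^\top$ and $B:=A^{-1}P$. All three matrices are invertible. Call $w\in h\Z^m$ \emph{admissible} at $x\in T$ if $\|w-Bx\|_\infty\le4h$. For each $w$ that is admissible somewhere, fix a point $y_w\in T$ at which it is admissible. Then $|x-y_w|\le C_0h$ whenever $w$ is admissible at $x$, where $C_0$ depends only on $m$.

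Let $y,y'\in T$ be within $C_0h$ of $x\in T$. By (a), and by (b) applied along segments, the polynomial part of $g_y$ differs from $f$ at $x$ by at most $C\delta h^2$ in value and $C\delta h$ in gradient. The same holds for $y'$. Also $\sum_k|a_k(y)-a_k(y')|\le C\delta$, and $\dist(\cdot,h\Z)^2$ is bounded by $h^2$ with derivative bounded by $h$. Hence
\begin{equation}\label{eq:compat}
|g_y(x)-g_{y'}(x)|\le C_1\delta h^2,\qquad|\nabla g_y(x)-\nabla g_{y'}(x)|\le C_1\delta h,
\end{equation}
where $C_1$ depends only on $m$, and
\begin{equation}\label{eq:localerr}
|g_y(x)-f(x)|\le C(\Lambda+\delta)h^2,\qquad|\nabla g_y(x)-\nabla f(x)|\le C(\Lambda+\delta)h.
\end{equation}
The gradient bounds hold almost everywhere.

\emph{Step 2: definition of $g$.} Let $\kappa:=2C_1$ and
\[
\lambda_w(x):=w^\top Px-\tfrac12w^\top Aw=\tfrac12(Bx)^\top A(Bx)-\tfrac12(w-Bx)^\top A(w-Bx).
\]
This function is affine in $x$. Define
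\[
\Psi(x,w):=g_{y_w}(x)+\kappa\delta\lambda_w(x),\qquad g(x):=\max\{\Psi(x,w):w\text{ admissible at }x\}.
\]
We claim that every maximizer satisfies $\|w-Bx\|_\infty\le2h$. Otherwise put $r:=w-Bx$ and choose $j$ with $|r_j|=\|r\|_\infty>2h$. Suppose $r_j>0$, the other case being symmetric. Then $w-he_j$ is admissible at $x$, and
\[
\lambda_{w-he_j}(x)-\lambda_w(x)=h(Ar)_j-mh^2\ge h(m+1)r_j-mh^2>h^2.
\]
By \eqref{eq:compat}, $\Psi(x,w-he_j)>\Psi(x,w)$, a contradiction.

\emph{Step 3: directional convexity.} Fix $x^0\in T$. Let $D$ be a box which is a neighbourhood of $x^0$ in $T$ and on which $\|B(x-x^0)\|_\infty\le h$. Let $W:=\{w\in h\Z^m:\|w-Bx^0\|_\infty\le3h\}$, a product of chains. At every $x\in D$, all members of $W$ are admissible and all maximizers lie in $W$. Thus $g=\max_{w\in W}\Psi(\cdot,w)$ on $D$.

We check the conditions of Lemma~\ref{lem:glue}. Condition (a) follows from Step 1. The gradient of $\lambda_{w+he_j}-\lambda_w$ is $hPe_j\ge h\one$. By \eqref{eq:compat}, every partial derivative of $\Psi(\cdot,w+he_j)-\Psi(\cdot,w)$ is at least $(\kappa-C_1)\delta h\ge0$, which gives (b). For $i\ne j$, the mixed difference of $w\mapsto\lambda_w(x)$ with steps $he_i,he_j$ equals $h^2$. That of $\Psi(x,\cdot)$ is thus at least $(\kappa-2C_1)\delta h^2=0$, which gives (c). So $g$ is continuous and directionally convex near every point, and hence on $T$.

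\emph{Step 4: error and count.} With $Q:=\kappa B^\top AB$, the bounds \eqref{eq:build} follow from \eqref{eq:localerr} and the second expression for $\lambda_w$. At most $Ch^{-m}$ labels $w$ occur. Each is used only in the ball of radius $C_0h$ about $y_w$. This ball meets at most $CK$ of the hyperplanes across which $g_{y_w}$ bends, and they cut it into at most $C(K+1)^m$ cells. \qed

\subsection{Proof of Theorem~\ref{thm:closure}}\label{app:closure}

Clearly (iii) implies (i), and (i) implies (ii) by Proposition~\ref{prop:nec}. Assume (ii). Constants in this proof may depend on $L$. Let $\rho$ be a fixed smooth probability density with compact support in $\inte T$. For small $\eps>0$, put
\[
f(x):=-\int u((1-\eps)x+\eps y)\rho(y)\,dy.
\]
On $T$ we have $|f+u|\le C\eps$, $0\le-\partial_if\le L$ and $\nabla^2f\in\CP$. The derivatives of $f$ of order $k=2,3,4$ are bounded by $C\eps^{1-k}$.

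Take a uniform grid of mesh $r\asymp\eps^2$ with multilinear hat functions $\omega_p$, and let $H(x):=\sum_p\omega_p(x)\nabla^2f(p)$. Then $\|H-\nabla^2f\|\le Cr^2\eps^{-3}\le C\eps$. Decompose each $\nabla^2f(p)$ into at most $m(m+1)/2$ non-negative rank-one terms. This writes $H$ in the form required by Proposition~\ref{prop:build}, with $K\le C$, $\Lambda\le C/\eps$ and
\[
\sum_k|a_k(x)-a_k(y)|\le C\eps^{-3}|x-y|.
\]
Apply that proposition with $h=\eps^4$ and $\delta=C\eps$, and put $\hat u:=-g$. Then $\hat u$ is risk-averse with at most $C\eps^{-4m}$ pieces, $|\hat u-u|\le C\eps$ and $-C\eps\le\partial_i\hat u\le L+C\eps$.

With $\bar u(x):=\one^\top x/m$, the function
\begin{equation}\label{eq:normalize}
\tilde u:=\hat u-\hat u(0)+\big(1-\hat u(\one)+\hat u(0)\big)\bar u
\end{equation}
is normalized and satisfies the same estimates. Since $0<1/m<L$, the function $(1-\theta)\tilde u+\theta\bar u$ belongs to $\scru$ for some $\theta\le C\eps$. Choosing $\eps\asymp N^{-1/(4m)}$ proves (iii) for $N\ge C$. For smaller $N$, use $\bar u$ and enlarge the constant. \qed

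\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $f:=-u$. It suffices to treat small $\eps$. A finitely generated subcone of $\CP$ lies in the cone generated by finitely many matrices $\nu_k\nu_k^\top$ with unit vectors $\nu_k\ge0$. Triangulate the latter cone using these generators. The coordinates in its simplicial cones define non-negative, continuous, piecewise linear functions $\alpha_k$ with $X=\sum_k\alpha_k(X)\nu_k\nu_k^\top$. In particular, the $\alpha_k$ are Lipschitz continuous.

Part (i). Fix $\delta>0$ so small that $\nabla^2f-\delta Q$ takes its values in $\inte\CP$. Its range is compact, so it is covered by finitely many polytopes contained in $\CP$ and lies in a finitely generated subcone. The coefficients $a_k(x):=\alpha_k(\nabla^2f(x)-\delta Q)$ are uniformly continuous. For all small $h$, Proposition~\ref{prop:build} applies to $f-\frac\delta2x^\top Qx$. It gives $|g-f|\le C_uh^2$ with $C_uh^{-m}$ pieces.

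Part (ii). The coefficients $a_k(x):=\alpha_k(\nabla^2f(x))$ are Lipschitz continuous. Proposition~\ref{prop:build} with $\delta=C_uh$ gives $|g-f|\le C_uh$ with $C_uh^{-m}$ pieces.

Part (iii). \emph{Smoothing.} After subtracting an affine function, we may assume $|f|,|\nabla f|\le C$. Let $\zeta$ be a smooth cutoff supported in $(-1,2)^m$ and equal to $1$ on $\Omega:=[-\frac12,\frac32]^m$. For small $\ell>0$, let $k_\ell$ be the probability density proportional to $e^{-|x|/\ell}$, and put
\[
\tilde f:=k_\ell*(\zeta f),\qquad H:=k_\ell*(1_\Omega\nabla^2f).
\]
The Hessian of $\zeta f$ is bounded by $C$, the kernel is even, and its second moment is $C\ell^2$. Hence $\tilde f\in C^2$ and, on $T$,
\begin{equation}\label{eq:smooth}
|\tilde f-f|\le C\ell^2,\qquad|\nabla\tilde f-\nabla f|\le C\ell,\qquad\|\nabla^2\tilde f-H\|\le C\int_{|y|\ge1/2}k_\ell\le C\ell^2.
\end{equation}
Moreover $H\in\CP$ and $\tr H\le1$. Write $X\le_{\CP}Y$ for $Y-X\in\CP$. The inequality $k_\ell(x-\cdot)\le e^{|x-y|/\ell}k_\ell(y-\cdot)$ gives
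\begin{equation}\label{eq:harnack}
H(x)\le_{\CP}e^{|x-y|/\ell}H(y).
\end{equation}

\emph{Decomposition of $H$.} Fix $p\in T$. The set $\{X:-H(p)\le_{\CP}X\le_{\CP}H(p)\}$ is compact, convex and symmetric. It is therefore the unit ball of a norm $\|\cdot\|_p$ on its span, whose dimension $d$ is at most $m(m+1)/2$. For $x,y$ within $\ell$ of $p$, \eqref{eq:harnack} yields
\[
H(x)-H(y)\le_{\CP}\big(e^{|x-y|/\ell}-1\big)H(y)\le_{\CP}C\frac{|x-y|}\ell H(p).
\]
Exchanging $x$ and $y$ shows that $H(x)-H(y)$ lies in the span and $\|H(x)-H(y)\|_p\le C|x-y|/\ell$. By Auerbach's lemma, the span has a basis $X_1,\dots,X_d$ of unit vectors whose coordinate functionals have norm one. Let $t_i(x)$ be the coordinates of $H(x)-H(p)$. They are $C/\ell$-Lipschitz and vanish at $p$, so $\sum_i|t_i(x)|\le1$ for $|x-p|\le c\ell$. On this ball,
\[
H(x)=\Big(1-\sum_i|t_i(x)|\Big)H(p)+\sum_it_i^+(x)\big(H(p)+X_i\big)+\sum_it_i^-(x)\big(H(p)-X_i\big).
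\]
The $2d+1$ matrices on the right belong to $\CP$ and have trace at most $2$. Their coefficients are non-negative and $C/\ell$-Lipschitz.

Decompose each of these matrices into at most $m(m+1)/2$ non-negative rank-one terms. Combine the representations at the points $p$ of a uniform grid of mesh $\asymp\ell$ by multilinear hat functions, taking the mesh so small that each hat function is supported in its ball. We obtain $H=\sum_ka_k\nu_k\nu_k^\top$ on $T$, with $K\le C$, $\Lambda=1$ and $\sum_k|a_k(x)-a_k(y)|\le C|x-y|/\ell$.

Proposition~\ref{prop:build} now applies to $\tilde f$ with $h=\ell^3$ and $\delta=C\ell^2$. With \eqref{eq:smooth}, it gives $|g-f|\le C\ell^2$ using at most $C\ell^{-3m}$ pieces. Take $\ell=c\sqrt\eps$. \qed

\subsection{Proof of Proposition~\ref{prop:hard}}\label{app:hard}

For a symmetric matrix $X$ with non-negative entries, let $\check X$ be obtained by changing the signs of the off-diagonal entries. We use the theorem of Drew, Johnson and Loewy \cite{DJL94} that $\check X\succeq0$ implies $X\in\CP$. If the graph of $X$ is bipartite, then $\check X$ is conjugate to $X$ by a diagonal matrix of signs.

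\emph{Step 1: a finite family of matrices.} Let $b_0=0$, $b_1=1$ and $b_{k+1}=3b_k-b_{k-1}$, so that $(b_1,\dots,b_4)=(1,3,8,21)$. Let $S:=\{0,1\}$ if $m\ge5$ and $S:=\{0,1,2\}$ if $m=4$. Put
\[
(d_0,q_0):=(3,1),\qquad(d_1,q_1):=\Big(\frac{b_{m-1}}{b_m},0\Big),\qquad(d_2,q_2):=\Big(\frac{8+2q+8q^2}{21},q\Big),
\]
where $q\in(0,1)$ is small. For $s\in S^m$, let $H(s)$ be the symmetric matrix with $H(s)_{jj}=d_{s_j}$, $H(s)_{j-1,j}=q_{s_j}$, and zeros at distant pairs. Thus $H(0)=H_0$. We claim that
\begin{equation}\label{eq:family}
\check H(s)\succeq0,\text{ and all its proper principal submatrices are positive definite.}
\end{equation}
For $s=0$ this follows from diagonal dominance. For $s\ne0$ the graph is bipartite, because either $m=4$ or an edge of the cycle is missing. So we may examine $H(s)$ itself.

The recurrence shows that $H(e_j)$ annihilates the vector with
\begin{equation}\label{eq:v1}
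v_{j-k}=(-1)^kb_k,\qquad k=1,\dots,m.
\end{equation}
For $m=4$, direct multiplication shows that $H(2e_j)$ annihilates the vector with
\begin{equation}\label{eq:v2}
(v_j,v_{j+1},v_{j+2},v_{j+3})=(21,\,-8-q,\,3+3q,\,-1-8q).
\end{equation}
In both cases, deleting row and column $j$ leaves a positive definite matrix. Hence the full matrix is positive semidefinite with kernel $\R v$. As $v$ has no zero entry, \eqref{eq:family} follows.

If $s\in\{0,1\}^m$ has at least two nonzero entries, then $H(s)$ is block diagonal. Each block is indexed by an arc that starts at some $j$ with $s_j=1$ and stops just before the next such index. The block is a proper principal submatrix of $H(e_j)$, so $H(s)\succ0$. For $m=4$ we have $(d_2,q_2)\to(d_1,q_1)$ as $q\to0$. We fix $q$ so small that $H(s)\succ0$ for all $s\in S^4$ with at least two nonzero entries. This proves \eqref{eq:family}.

\emph{Step 2: the function.} Choose disjoint closed intervals $J_\sigma\subset(0,\frac13)$, $\sigma\in S$, of equal length and in increasing order. Let $I_\sigma$ be the middle third of $J_\sigma$. Choose smooth $1$-periodic functions $\alpha,\beta$ with
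\[
|\alpha'|\le1,\quad|\beta'|\le1,\qquad\alpha'=1\ \text{ and }\ \beta'=q_\sigma-1\ \text{ on }J_\sigma.
\]
This is possible because $(\frac13,1)$ leaves enough room to make each derivative integrate to zero. Choose a smooth $\phi$ whose second derivative is $1$-periodic, equals $d_\sigma$ on $I_\sigma$, is at least $d_\sigma$ on $J_\sigma$, and is at least $M_0$ on the rest of $[0,1]$. The constant $M_0$ will be large. Define
\[
F(x):=\sum_{j=1}^m\big[x_{j-1}x_j+\alpha(x_{j-1})\beta(x_j)+\phi(x_j)\big].
\]
Then (ii) holds, and the Hessian is periodic, with
\begin{align*}
\partial_{j-1,j}F&=1+\alpha'(x_{j-1})\beta'(x_j)\in[0,2],\\
\partial_{jj}F&=\phi''(x_j)+\alpha(x_{j-1})\beta''(x_j)+\alpha''(x_j)\beta(x_{j+1}).
\end{align*}
In particular $\nabla^2F=H(s)$ on $\prod_jI_{s_j}$. So (iii) holds with $V:=I_0^m$.

For (iv), use the translates of $V$ that correspond to $s=e_{i+2}$ and $s=e_{i+3}$ if $m\ge5$, and to $s=e_{i+2}$ and $s=2e_{i+2}$ if $m=4$. By \eqref{eq:v1} and \eqref{eq:v2}, the first triple is $(-8,3,-1)$. The second is $(21,-8,3)$ if $m\ge5$, and $(-8,3,-1)+q(-1,3,-8)$ if $m=4$. In both cases the two triples span $(1,3,1)^\perp$.

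\emph{Step 3: complete positivity.} Given $x\in T$, let $E$ be the set of indices $j$ for which $x_j$ lies in some interval $J_{s_j}$, and put $s_j:=0$ for $j\notin E$. Let $X:=\nabla^2F(x)$. The principal submatrix of $X$ on $E$ is that of $H(s)$ plus a non-negative diagonal matrix.

If $E$ contains all indices, then $X$ lies in the cone generated by the matrices $H(s)$ and $e_je_j^\top$, which are completely positive.

Otherwise, \eqref{eq:family} shows that the block of $\check X$ on $E$ is at least $cI$. The diagonal entries outside $E$ are at least $M_0-C$, and the off-diagonal entries are at most $2$ in absolute value. Here $c,C$ do not depend on $M_0$. By taking the Schur complement, $\check X\succeq(c/2)I$ once $M_0$ is large. Fix such an $M_0$ and then $\phi$. The matrices $X$ in this case form a bounded set. It can be covered by finitely many small entrywise boxes, each consisting of non-negative symmetric matrices $Y$ with $\check Y\succ0$. The vertices of these boxes are completely positive and finite in number. This proves (i). \qed

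\subsection{Proof of Lemma~\ref{lem:cell}}\label{app:cell}

By Proposition~\ref{prop:nec}, $g$ is convex. Let $\rho_t$ be a standard mollifier supported in the ball of radius $t$, where $t$ is at most $1/16$ of the side length of $V$. Put $G:=g*\rho_t$. Where it is defined, $\nabla^2G$ is positive semidefinite with non-negative entries. The constants below do not depend on $g$, $t$, $\eta$ or the small number $\eps_0$.

\emph{Step 1: integral bounds.} Let $U'$ be the cube concentric with $V$ and of three quarters of its side length. Let $\tau$ be zero or one of the vectors in Proposition~\ref{prop:hard}(iv). For smooth $\varphi$ supported in $U'+\tau$, integration by parts and (a) give
\[
\Big\|\int\varphi\,\nabla^2G-\int\varphi\,(\nabla^2F)*\rho_t\Big\|\le\eps_0\int\|\nabla^2\varphi\|.
\]
Use a fixed $\varphi\ge0$ equal to $1$ on $U+\tau$, and then a fixed nonzero $\varphi$ with values in $[0,1]$ and support in $U$. For every associated pair $(\tau,v)$, we obtain
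\begin{equation}\label{eq:masses}
\int_{U+\tau}\Delta G\le C,\qquad\int_{U+\tau}v^\top\nabla^2G\,v\le C\eps_0,\qquad\int_U\Delta G\ge c.
\end{equation}
Since $g$ is convex and bounded by $C$ on $T$, its gradient is bounded by $C$ on $V$. Testing $\Delta g$ against a cutoff shows that $\nabla g$ also has total variation at most $C$ on $V$. Therefore
\begin{equation}\label{eq:bv}
\sup_U|\nabla G|\le C,\qquad\int_U|\nabla G-\nabla g|\le Ct.
\end{equation}

\emph{Step 2: transfer from $U+\tau$ to $U$.} Let $(\tau,v)$ be associated with $i$, and let $\tau$ be a multiple of $e_j$. For $X\succeq0$ we have $|(Xv)_i|^2\le X_{ii}\,v^\top Xv$. By \eqref{eq:masses} and the Cauchy--Schwarz inequality,
\[
\int_{U+\tau}|(\nabla^2G\,v)_i|\le C\sqrt{\eps_0}.
\]
Let $D:=\partial_ig(\cdot+\tau)-\partial_ig$. The derivative of $\partial_ig$ in direction $e_j$ is a non-negative measure of mass at most $\eta$, and $|\tau|\le1$. Hence $\int_V|D|\le\eta$. On $U$ we have $\nabla\partial_iG(\cdot+\tau)-\nabla\partial_iG=D*\nabla\rho_t$, and this function has $L^1(U)$ norm at most $C\eta/t$. It follows that
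\begin{equation}\label{eq:rows}
\int_U|(\nabla^2G\,v)_i|\le C\big(\sqrt{\eps_0}+\eta/t\big).
\end{equation}

\emph{Step 3: the determinant.} For a symmetric matrix $X$, define
\[
r(X):=\sum_{i,j\text{ distant}}|X_{ij}|+\sum_i\ \sum_{(\tau,v)\text{ associated with }i}|(Xv)_i|.
\]
If $r(X)=0$, Proposition~\ref{prop:hard}(iv) shows that the $i$th row of $X$ is $\lambda_i$ times the $i$th row of $H_0$ for some $\lambda_i$. Symmetry gives $\lambda_i=X_{i,i+1}=\lambda_{i+1}$, so $X$ is a multiple of $H_0$. Consequently $(\det X)^{1/m}+r(X)$ is positive on the compact set of positive semidefinite matrices of trace one. By homogeneity,
\[
\tr X\le C\big((\det X)^{1/m}+r(X)\big)\qquad\text{for all }X\succeq0.
\]
Condition (b) and \eqref{eq:rows} give $\int_Ur(\nabla^2G)\le C(\sqrt{\eps_0}+\eta/t)$. Choose $\eps_0$ small and $t:=C_2\eta$ with $C_2$ large. Then choose $\eta_0$ so small that $t$ is in the permitted range. The last inequality of \eqref{eq:masses} yields
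\begin{equation}\label{eq:det}
\int_U(\det\nabla^2G)^{1/m}\ge c_1>0.
\end{equation}

\emph{Step 4: counting.} Since $G$ is convex, $\nabla G$ is injective on the part of $U$ where $\nabla^2G$ is nonsingular. The area formula and H\"older's inequality give, for every Borel set $E\subset U$,
\begin{equation}\label{eq:area}
\int_E(\det\nabla^2G)^{1/m}\le|E|^{1-1/m}\,|\nabla G(E)|^{1/m}.
\end{equation}
Let $N$ be the number of affine functions that agree with $g$ on a non-empty open subset of $U$. After discarding a null set, $\nabla g$ takes at most $N$ values on $U$. For $\Gamma>0$, split the remaining points into the set $E_1$ where $|\nabla G-\nabla g|>\Gamma t$ and its complement $E_2$. By \eqref{eq:bv}, $|E_1|\le C/\Gamma$ and $|\nabla G(E_1)|\le C$. The set $\nabla G(E_2)$ lies in $N$ balls of radius $\Gamma t$. Combining \eqref{eq:det} and \eqref{eq:area}, we get
\[
c_1\le C\,\Gamma^{-(1-1/m)}+C\,\Gamma\,t\,N^{1/m}.
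\]
Fix $\Gamma$ so that the first term is at most $c_1/2$. Then $N\ge ct^{-m}$, and $t=C_2\eta$ completes the proof. \qed

\end{document}
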